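\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Tk}{T^{\mathrm{kn}}}
\newcommand{\Tu}{T^{\mathrm{un}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}

\title{Pure Exploration under Untrusted Mediators' Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In best-arm identification under mediators' feedback, the learner queries mediators, who pull an arm and report it together with its reward. The existing theory assumes that each mediator keeps the same policy forever and always tells the truth. We remove both assumptions and determine the exact asymptotic sample complexity. In our model, an adaptive adversary chooses the law of each report from an unknown convex set attached to the mediator. This covers drifting policies, colluding liars and contaminated rewards. We prove that adaptivity gives the adversary no first-order advantage: a single deterministic algorithm matches, for every choice of the sets, the lower bound for the worst stationary behavior. Track and Stop can miss this bound by an arbitrarily large factor when one truthful mediator changes its policy once. We also show that the known equivalence between known and unknown policies depends on trust. With $K$ Gaussian arms and a single liar, not knowing the policies can multiply the sample complexity by a factor of order $K$, and this order is tight.
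\end{abstract}

\section{Introduction}

In fixed-confidence \emph{best-arm identification} (BAI), a learner samples $K$ reward distributions until it can name the one with the largest mean, with error probability at most $\delta$. Often the samples are collected by someone else. \citet{poiani} and \citet{reddy} model this with $E$ \emph{mediators}. A queried mediator draws an arm from its own policy and reports the arm and the reward. These works identify the constant in front of $\log(1/\delta)$ in the optimal sample complexity, and find that it does not depend on whether the learner knows the policies. The intended mediators, such as people and other decision-making systems, can depart from this model in at least three ways.
\begin{itemize}
\item \textbf{Drifting Mediators.} A mediator reports truthfully, but changes its policy over time, possibly in response to the learner's queries.
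\item \textbf{Lying Mediators.} Up to $f$ unidentified mediators collude and report whatever they like. Their claims can be checked only against other mediators who pull the same arms.
\item \textbf{Contaminated Reports.} Each report is replaced, with some probability, by one that an adversary chooses in view of the past.
\end{itemize}

The best allocation of queries depends on how the mediators behave, and they can change their behavior after the learner has spent its queries. One might therefore expect the sample complexity to be the value of a dynamic game. Our main result (Theorems~\ref{thm:lower} and~\ref{thm:exp}) is that a static formula gives it exactly, in a general model containing all three examples. It is the largest characteristic time among the stationary behaviors open to the adversary. The algorithm that attains it needs the same kind of max-min oracle as Track and Stop, but it does not need any estimate to converge.

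We then study this formula for lying mediators. When the policies are unknown, a liar can withhold information by pretending that it never pulls the useful arms. When they are known, it must make a claim about every arm it is supposed to pull, and checking one false claim exposes it. This separates the two settings by a factor of order $K$ (Theorem~\ref{thm:price}).

\section{Preliminaries and Backgrounds}

We write $\Sigma_n$ for the probability simplex on $[n]$, $\KL$ for the Kullback--Leibler divergence and $\kl$ for its binary version. We set $0\cdot\infty=0$, $1/0=\infty$ and $1/\infty=0$.

\subsection{Best-Arm Identification under Trusted Mediators}

There are $K\ge2$ arms. Rewards come from a one-parameter exponential family $(\nu_x)$ indexed by the mean, and $d(x,y)=\KL(\nu_x\|\nu_y)$. Means lie in a known compact interval $I$ of positive length inside the open set of possible means. The true vector $\mu\in I^K$ has a unique best arm, labeled $1$ in the analysis. For $p\in\Sigma_K$ and $\lambda\in I^K$, let $p\otimes\lambda$ be the law of $(A,X)$, where $A\sim p$ and $X\sim\nu_{\lambda_A}$. A trusted mediator $e$ with policy $\pi_e$ returns independent draws from $\pi_e\otimes\mu$.

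Let $\Lambda(a)=\{\lambda\in I^K:\lambda_a\le\max_{b\ne a}\lambda_b\}$. The characteristic time of \citet{poiani} is given by
\begin{equation}\label{eq:trusted}
T^*(\mu,\pi)^{-1}=\sup_{\omega\in\Sigma_E}\ \inf_{\lambda\in\Lambda(1)}\ \sum_{e=1}^E\omega_e\sum_{a=1}^K\pi_e(a)\,d(\mu_a,\lambda_a).
\end{equation}
Allowing ties in $\lambda$ and restricting it to $I^K$ do not change the infimum.

\subsection{Best-Arm Identification under Untrusted Mediators}

Reports belong to a compact metric space $\cY$. For bandits we take $\cY=[K]\times[-\infty,+\infty]$, or $[K]\times\{0,1\}$ if rewards are binary. A \emph{profile} $Q=(Q_e)_{e\in[E]}$ assigns a law on $\cY$ to each mediator. The learner knows a \emph{model}, that is, nonempty sets of profiles $\cM_1,\dots,\cM_K$. The set $\cM_a$ contains the profiles that can occur when $a$ is the best arm. These sets may overlap and need not be convex.

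A \emph{box for $a$} is a product $B=B_1\times\dots\times B_E\subseteq\cM_a$ of nonempty, convex, weakly closed sets of laws. At time $t$ the learner selects a mediator $E_t$. An \emph{attack in $B$} then selects a law in $B_{E_t}$, and the report is drawn from that law. This selection may depend on the whole past, on $E_t$, on the learner's algorithm and on private randomness. The attack is \emph{stationary} if it always uses the same profile. The learner knows neither the box nor the attack.

A strategy stops at a time $\tau_\delta$ and recommends an arm $\hat a$. It is \emph{$\delta$-correct} if $\mathbb P(\tau_\delta<\infty,\ \hat a\ne a)\le\delta$ for every $a$, every box for $a$ and every attack in that box. Let $\Alt(a)$ be the closure of $\bigcup_{b\ne a}\cM_b$ in total variation. We need one regularity condition.

\begin{ass}\label{ass}
Each set $\Alt(a)$ is closed under weak convergence.
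\end{ass}

Our main examples are the two models with at most $f$ liars.
\begin{itemize}
\item \textbf{Known policies.} $P\in\cM_a$ if there are $\lambda\in I^K$ with unique best arm $a$ and $G\subseteq[E]$ with $|G|\le f$ such that $P_e=\pi_e\otimes\lambda$ for all $e\notin G$.
\item \textbf{Unknown policies.} The same, with $P_e=p_e\otimes\lambda$ for arbitrary $p_e\in\Sigma_K$.
\end{itemize}
Both satisfy Assumption~\ref{ass}, as does the contamination model of Appendix~C (Lemma~\ref{lem:closure}). A set $F$ of at most $f$ liars corresponds to the box in which $B_e$ contains all laws for $e\in F$, and $B_e=\{\pi_e\otimes\mu\}$ for $e\notin F$.

\section{On the Statistical Complexity}

For a profile $Q\in\cM_a$ and a box $B$ for $a$, define\footnote{If $Q$ lies in two of the sets $\cM_a$, both choices of $a$ give $T(Q)=\infty$, so the notation is unambiguous.}
\begin{equation}\label{eq:T}
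T(Q)^{-1}=\sup_{\omega\in\Sigma_E}\ \inf_{P\in\Alt(a)}\ \sum_{e=1}^E\omega_e\KL(Q_e\|P_e),
\qquad T(B)=\sup_{Q\in B}T(Q).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1/2)$. For every $\delta$-correct strategy and every box $B$,
\[
\sup_{\text{attacks in }B}\mathbb E[\tau_\delta]\ \ge\ \kl(\delta,1-\delta)\,T(B).
\]
\end{theorem}

This is the usual change-of-measure bound, and its proof uses only stationary attacks. The order of the moves in \eqref{eq:T} favors the learner. The adversary commits to $Q$ for all time, and the weights $\omega$ are chosen with full knowledge of $Q$. Section~\ref{sec:alg} shows that the learner loses nothing, to first order, without this advantage. All proofs are in Appendix~E.

\subsection{Comparison with trusted mediators}

For truthful mediators, \eqref{eq:T} reduces to \eqref{eq:trusted}.

\begin{proposition}\label{prop:drift}
Take the model with unknown policies and $f=0$. Let $\Pi_e\subseteq\Sigma_K$ be nonempty, closed and convex, and let $B_e=\{p\otimes\mu:p\in\Pi_e\}$. Then $T(B)=\sup_{\pi\in\Pi_1\times\dots\times\Pi_E}T^*(\mu,\pi)$.
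\end{proposition}

Now fix $\mu$, $\pi$ and a set $F$ of at most $f$ liars. Write $\Tk(F)$ and $\Tu(F)$ for the value of $T(B)$ on the corresponding box, with known and unknown policies respectively. Both equal $T^*(\mu,\pi)$ when $f=0$. One liar is enough to separate them.

\begin{theorem}\label{thm:price}
Let rewards be Gaussian with unit variance and let $I=[0,1]$. For all $f,\mu,\pi$ and $F$,
\[
\Tk(F)\le\Tu(F)\le4K\,\Tk(F).
\]
For every $K\ge2$ there is an instance with $f=1$ and $E=K+1$ in which these times are positive and finite, and
\[
\max_{|F|\le1}\Tu(F)\ \ge\ \frac K{75}\,\max_{|F|\le1}\Tk(F).
\]
\end{theorem}

Appendix~D explains the gap by expressing both times through fault-tolerant covering programs.

\section{Stock and Stop under Untrusted Mediators' Feedback}\label{sec:alg}

Track and Stop computes weights from past reports and applies them to future ones, which an adversary can change in the meantime. Our algorithm, \emph{Stock and Stop}, applies the weights to reports that it already holds. It keeps one block of reports from each mediator in stock and solves the max-min game for these blocks. It then spends them in the resulting proportions, and queries a mediator when its stock runs out. Reports in stock cannot be altered, and at most $E$ blocks are unspent at any moment of a phase. The idea of holding batches for later use comes from Delayed Optimal Tracking, a fixed-budget algorithm of \citet{komiyama}.

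Fix an integer $m\ge1$ and measurable maps $\phi_k:\cY\to\cY$ such that $\phi_k$ takes at most $mk$ values and $\sup_y\mathrm{dist}(\phi_k(y),y)\to0$. They exist by compactness. If $\cY$ is finite, take $m=|\cY|$ and let $\phi_k$ be the identity. Write $P_e^{(k)}$ for the image of a law $P_e$ under $\phi_k$.

\paragraph{Sampling Rule} The algorithm runs in phases $k=1,2,\dots$ and keeps a score $Z_a$ for each arm. Scores start at $0$ and are never reset. In phase $k$, a \emph{block} consists of $n_k=mk^4$ consecutive queries to one mediator. Its \emph{type} is the empirical distribution of its reports after applying $\phi_k$. For a profile of types $\hat Q$, let
\[
g_a(\omega,\hat Q)=\inf_{P\in\Alt(a)}\ \sum_{e=1}^E\omega_e\KL\big(\hat Q_e\,\|\,P_e^{(k)}\big).
\]
The phase begins by collecting a new block from each mediator $e$. Its type is stored as $\hat Q_e$, and the \emph{stock} $s_e$ is set to $n_k$. The following step is then executed $kE$ times.
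\begin{enumerate}
\item Find a pair $(a,\omega)$ that maximizes $g_a(\omega,\hat Q)$ over $a\in[K]$ and $\omega\in\Sigma_E$ with $\min_e\omega_e\ge1/(kE)$.\footnote{On this compact set each $P$ gives a function of $\omega$ that is linear or identically $+\infty$. Hence $g_a$ is upper semicontinuous and the maximum is attained. All ties are broken by a fixed rule.}
\item Let $h=\min_e s_e/\omega_e$. Add $h\,g_a(\omega,\hat Q)$ to $Z_a$, and subtract $h\omega_e$ from each $s_e$.
\item Choose one $e$ with $s_e=0$. Collect a new block from $e$, store its type as $\hat Q_e$, and set $s_e=n_k$.
\end{enumerate}

\paragraph{Stopping Rule} Let $\kappa_k=(k+1)E\cdot mk\log(n_k+1)$. The algorithm stops at the end of the first phase $k$ after which
\[
\max_{a\in[K]}Z_a\ \ge\ \log(1/\delta)+\sum_{l=1}^k\kappa_l .
\]

\paragraph{The recommendation} The algorithm recommends an arm with the largest score.

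\subsection{Theoretical Results}

The sampling rule does not depend on $\delta$, so all the times $\tau_\delta$ are defined on a single run.

\begin{theorem}\label{thm:as}
Stock and Stop is $\delta$-correct for every $\delta\in(0,1)$. Under Assumption~\ref{ass}, for every box $B$ and every attack in $B$,
\[
\mathbb P\Big(\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le T(B)\Big)=1 .
\]
\end{theorem}

The next theorem is our main result. Here the attack may depend on $\delta$.

\begin{theorem}\label{thm:exp}
Under Assumption~\ref{ass}, Stock and Stop satisfies, for every box $B$,
\[
\lim_{\delta\to0}\ \sup_{\text{attacks in }B}\ \frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}=T(B).
\]
\end{theorem}

Thus Theorem~\ref{thm:lower} is tight, and stationary attacks are asymptotically the worst ones. The algorithm is not told $B$, so it is optimal for all boxes at once. In particular, it attains $T(Q)$ against each stationary profile $Q$. This is optimal even among strategies that must be correct only against stationary attacks.

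For finite report spaces, the proof also gives a bound at every confidence level. For $\alpha\in(0,1)$, let $D_\alpha(Q_e\|P_e)=-\frac1{1-\alpha}\log\int(dQ_e)^\alpha(dP_e)^{1-\alpha}$ be the R\'enyi divergence. Define $T_\alpha(B)$ as in \eqref{eq:T}, with $D_\alpha$ in place of $\KL$.

\begin{proposition}\label{prop:finite}
Let $|\cY|=m<\infty$, let $\alpha,\epsilon,\delta\in(0,1)$, and suppose that $0<T_\alpha(B)<\infty$. For every attack in $B$,
\[
\mathbb E[\tau_\delta]\le(1+\epsilon)\,T_\alpha(B)\log\frac1\delta+16Em\left\lceil\frac{40}{\epsilon}+\frac{360\,E\,T_\alpha(B)\log(2m)}{\epsilon(1-\alpha)}\right\rceil^6 .
\]
\end{proposition}

The additive term is polynomial and does not involve the number of possible coalitions, but it is large and we have not optimized it. We also make no claim of computational efficiency for step~1.

\section*{Appendix A: Related Works}

\paragraph{Best-Arm Identification} Max-min characteristic times go back to \citet{chernoff} and, for BAI, to \citet{gk}. Their algorithms use the optimal allocation for an estimated instance, and their analyses rely on the convergence of that estimate. In the fixed-budget setting, \citet{komiyama} handle large deviations of the estimates by storing batches, the device that we borrow. \citet{kjh} show that the corresponding one-shot game is attainable there within a factor of two. Both works assume i.i.d.\ rewards.

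\paragraph{Robust Best-Arm Identification} \citet{altschuler} and \citet{mukherjee} study contaminated bandits, with guarantees that are tight up to logarithmic or constant factors. They also treat instances in which the best arm is only partially identifiable, and the former allow adversaries that foresee future samples. We do not cover these two features. \citet{mitra} consider Byzantine clients in federated BAI, and \citet{zierahn} consider an adversarial shift common to all means. We know of no earlier exact constant for lying mediators or for adaptively contaminated bandits.

\paragraph{Mediators' Feedback} The closest works are \citet{poiani} and \citet{reddy}. Their setting corresponds to $f=0$ and a box with a single point. \citet{abouei} identify the best mediator when the policies are unknown. All three assume stationary and truthful mediators.

\paragraph{Other Related Works} Adversaries that choose laws adaptively from convex sets appear in binary testing with one source, for a fixed sample size \citep{brandao} and sequentially \citep{modak}. \citet{li} study sequential binary testing with Byzantine sensors. The tester in these works does not choose which source to observe. Competing with an opponent's worst stationary behavior in an unknown convex set is the goal of opportunistic approachability \citep{bernstein,mannor}. Exposing a liar with one check of a disputed claim is the principle of refereed delegation \citep{canetti}. The proof of Lemma~\ref{lem:types} uses the standard reverse information projection argument \citep[see][]{brandao,safe}.

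\section*{Appendix B: Further Details on Track and Stop}

For unknown policies, the algorithm of \citet{poiani} computes at time $t$ a maximizer $\omega(t)$ of \eqref{eq:trusted}, using empirical means and policies and unrestricted alternatives. It follows these weights by C-tracking. By \citet[Lemma~7]{gk}, the number $N_e(t)$ of queries to mediator $e$ then satisfies
\begin{equation}\label{eq:track}
N_e(t)\ge\sqrt{t+E^2}-2E,\qquad \Big|N_e(t)-\sum_{s<t}\omega_e(s)\Big|\le E(1+\sqrt t).
\end{equation}
It stops when the generalized likelihood ratio (GLR) statistic exceeds a threshold, which is at least $\log(1/\delta)$ minus a constant. This algorithm does not attain $T(B)$ within any constant factor, even if nobody lies.

\begin{proposition}\label{prop:tas}
For every $C>0$ there is a box as in Proposition~\ref{prop:drift}, with $K=E=3$, Gaussian rewards and $0<T(B)<\infty$, on which this algorithm satisfies
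\[
\liminf_{\delta\to0}\ \sup_{\text{attacks in }B}\ \frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\ge C\,T(B).
\]
It suffices that one mediator changes its policy once.
\end{proposition}

\section*{Appendix C: Further Analysis on the Statistical Complexity}

\subsection*{On Covering the Arms}

With trusted mediators, it is enough that some mediator pulls each arm. Liars make redundancy necessary.

\begin{proposition}\label{prop:cover}
Each of $\Tk(F)$ and $\Tu(F)$ is finite if and only if every arm has positive probability under at least $f+1$ mediators outside $F$. Hence they are finite for all $|F|\le f$ if and only if every arm has positive probability under at least $2f+1$ mediators.
\end{proposition}

\subsection*{Off-Policy Learning}

When all mediators are meant to follow one behavioral policy, there is a closed form.

\begin{proposition}\label{prop:same}
If $\pi_e=p$ for all $e$, where $p$ has full support, and $E>|F|+f$, then
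\[
\Tk(F)=\Tu(F)=\frac{E-|F|}{E-|F|-f}\ T^*(\mu,\pi).
\]
\end{proposition}

\subsection*{Contaminated Reports}

Fix $\eta\in(0,1)$. Let $\cM_a$ contain the profiles $P_e=(1-\eta)\,\pi_e\otimes\lambda+\eta\,U_e$, where $\lambda$ has unique best arm $a$ and the laws $U_e$ are arbitrary. Fixing $\lambda=\mu$ and letting the $U_e$ vary gives a box. Theorems~\ref{thm:lower} and~\ref{thm:exp} therefore give the exact constant under adaptive contamination. For the classical contaminated bandit, take $E=K$, let mediator $e$ always pull arm $e$, and require $U_e$ to report arm $e$.

\section*{Appendix D: Unknown Mediators' Policies}

Here rewards are Gaussian with unit variance and $I=[0,1]$. Let $\Delta_a=\mu_1-\mu_a$ for $a\ne1$, and $\Delta_1=\min_{a\ne1}\Delta_a$. For $S\subseteq[K]$, define
\[
H(F,S)=\inf\Big\{\sum_ex_e:\ x\ge0,\ \ \Delta_a^2\sum_{e\notin F\cup G}x_e\pi_e(a)\ge1\ \text{ for all }a\in S,\ |G|\le f\Big\}.
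\]
This is the cost of sampling the arms in $S$ sufficiently without $F$, in a way that survives the loss of any $f$ further mediators. Adding feasible vectors shows that $H(F,\cdot)$ is subadditive.

\begin{theorem}\label{thm:gauss}
For every $F$ with $|F|\le f$,
\begin{gather*}
H(F,[K])\ \le\ \Tu(F)\ \le\ 8H(F,[K]),\\
H(\emptyset,[K])+\max_{a}H(F,\{a\})\ \le\ \Tk(F)\ \le\ 73\Big(H(\emptyset,[K])+\max_{|S|\le|F|}H(F,S)\Big).
\end{gather*}
\end{theorem}

With unknown policies, the learner must in effect cover \emph{all} arms without the liars. With known policies, it needs to do so for only one arm per liar. The bounds on $\Tk(F)$ match up to a constant for one liar, and up to a factor of order $|F|$ for several. The exact value is always given by \eqref{eq:T}.

One consequence is that discarding suspected liars can be costly. In the instance used for Theorem~\ref{thm:price}, forcing the weight of the liar to be zero in \eqref{eq:T} increases $\Tk$ by a factor of order $K$. A liar's reports help to rule out the alternatives in which it is honest.

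\section*{Appendix E: Proofs and Derivations}

Throughout, $L=\log(1/\delta)$.

\subsection*{Statistical Complexity}

By homogeneity, for $Q\in\cM_a$,
\begin{equation}\label{eq:cov}
T(Q)=\inf\Big\{\sum_ex_e:\ x\ge0,\ \sum_ex_e\KL(Q_e\|P_e)\ge1\ \text{ for all }P\in\Alt(a)\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We follow \citet[Lemma~1]{kcg}. Let $B$ be a box for $a$, fix $Q\in B$, and use the stationary attack $Q$. We may assume that $\mathbb E_Q[\tau_\delta]<\infty$. Let $\mathcal E_t=\{\tau_\delta\le t,\ \hat a=a\}$.

Single profiles are boxes, so $\mathbb P_P(\mathcal E_t)\le\delta$ whenever $P\in\cM_b$ with $b\ne a$. The event involves at most $t$ reports, so its probability is continuous in $P$ for total variation. The bound thus holds on all of $\Alt(a)$. The chain rule and data processing give
\[
\sum_e\mathbb E_Q[N_e(\tau_\delta\wedge t)]\,\KL(Q_e\|P_e)\ge\kl\big(\mathbb P_Q(\mathcal E_t),\mathbb P_P(\mathcal E_t)\big).
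\]
Since $\lim_t\mathbb P_Q(\mathcal E_t)\ge1-\delta$, the vector $x_e=\mathbb E_Q[N_e(\tau_\delta)]/\kl(\delta,1-\delta)$ is feasible in \eqref{eq:cov}. Hence $\mathbb E_Q[\tau_\delta]\ge\kl(\delta,1-\delta)T(Q)$. Take the supremum over $Q$.
\end{proof}

\begin{lemma}\label{lem:closure}
In the two models with liars and in the contamination model, $\Alt(a)$ is obtained by letting $\lambda$ range over $\Lambda(a)$ in the definition of the model. Assumption~\ref{ass} holds.
\end{lemma}

\begin{proof}
In each case the profiles have the form $\Psi(\lambda,z)$. The parameter $z$ collects the set $G$, any free policies and the free laws, and ranges over a compact space $\mathcal Z$. The map $\Psi$ is weakly continuous, and for fixed $z$ it is continuous in $\lambda$ for total variation. So $\Psi(\Lambda(a)\times\mathcal Z)$ is weakly compact, hence closed in total variation, and it contains $\bigcup_{b\ne a}\cM_b$. Conversely, every $\lambda\in\Lambda(a)$ is a limit of vectors in $I^K$ with a unique best arm other than $a$.
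\end{proof}

In the models with liars, the most restrictive alternatives in \eqref{eq:cov} have $P_e=Q_e$ for $e\in G$. The constraints therefore read
\begin{equation}\label{eq:liar}
\sum_{e\notin G}x_e\KL(Q_e\|p_e\otimes\lambda)\ge1\qquad\text{for all }\lambda\in\Lambda(1),\ |G|\le f,
\end{equation}
where $p=\pi$ if the policies are known and $p$ is arbitrary otherwise. In particular $\Tk(F)\le\Tu(F)$. For an honest mediator,
\begin{equation}\label{eq:chain}
\KL(\pi_e\otimes\mu\,\|\,p_e\otimes\lambda)=\KL(\pi_e\|p_e)+\sum_a\pi_e(a)\,d(\mu_a,\lambda_a).
\end{equation}
Let $\lambda^a\in\Lambda(1)$ be the vector that agrees with $\mu$ except in coordinate $a$, where it equals $\max_{b\ne a}\mu_b$.

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
For $Q_e=\pi_e\otimes\mu$, the right side of \eqref{eq:chain} is minimized at $p_e=\pi_e$. Thus $T(Q)=T^*(\mu,\pi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
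Suppose that for some arm $a$ the set $G=\{e\notin F:\pi_e(a)>0\}$ has at most $f$ elements. Let each liar report from $\pi_e\otimes\lambda^a$. For this $G$, $\lambda=\lambda^a$ and $p=\pi$, the left side of \eqref{eq:liar} vanishes. Both times are then infinite.

Otherwise, for each $a$ and $|G|\le f$, some $e\notin F\cup G$ has $\pi_e(a)>0$. By \eqref{eq:chain}, at $x=(1,\dots,1)$ the left side of \eqref{eq:liar} is at least the smallest positive entry of $\pi$ times $\min_{\lambda\in\Lambda(1)}\max_ad(\mu_a,\lambda_a)$. This number is positive and does not depend on $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:same}]
Let $n=E-|F|$. Here $T^*(\mu,\pi)^{-1}=\min_{\lambda\in\Lambda(1)}\KL(p\otimes\mu\|p\otimes\lambda)$. Giving $x_e=T^*(\mu,\pi)/(n-f)$ to each honest mediator satisfies \eqref{eq:liar} in both models. For the converse, let the liars report from $p\otimes\lambda$ for a minimizing $\lambda$. Given a feasible $x$, let $G$ consist of the $f$ honest mediators with the largest $x_e$. Then \eqref{eq:liar} implies $(1-f/n)\sum_ex_e\ge T^*(\mu,\pi)$.
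\end{proof}

\subsection*{Helper Lemmas}

For a set $\mathcal C$ of laws, write $\KL(q\|\mathcal C)=\inf_{p\in\mathcal C}\KL(q\|p)$.

\begin{lemma}\label{lem:types}
Let $\mathcal C$ be a convex set of laws on an alphabet of size $s$. Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal F_t)$, and suppose that the law of $Y_t$ given $\mathcal F_{t-1}$ lies in $\mathcal C$. Then their empirical distribution $\hat q$ satisfies
\[
\mathbb E\big[\exp\big(n\KL(\hat q\|\mathcal C)\big)\,\big|\,\mathcal F_0\big]\le(n+1)^s .
\]
\end{lemma}

\begin{proof}
The map $p\mapsto\KL(q\|p)$ is continuous with values in $[0,\infty]$, so we may replace $\mathcal C$ by its closure. There are at most $(n+1)^s$ possible values $q$ of $\hat q$. It suffices to show that each has conditional probability at most $\exp(-n\KL(q\|\mathcal C))$.

If $\KL(q\|\mathcal C)=\infty$, convexity implies that some symbol in the support of $q$ has probability zero under every law in $\mathcal C$. Then $q$ has probability zero.

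Otherwise let $p^*$ attain the infimum. Let $u=q/p^*$ on the support of $q$, and $u=0$ elsewhere. For $p\in\mathcal C$, the derivative of $\KL(q\|\cdot)$ at $p^*$ in the direction $p-p^*$ is nonnegative, which means $\sum_yp(y)u(y)\le1$. Hence $\prod_{t\le n}u(Y_t)$ has conditional mean at most $1$. It equals $\exp(n\KL(q\|\mathcal C))$ on the event $\hat q=q$, and Markov's inequality concludes.
\end{proof}

For laws $\hat q,q,p$ on a finite set, Jensen's inequality gives
\begin{equation}\label{eq:renyi}
\alpha\KL(\hat q\|q)+(1-\alpha)\KL(\hat q\|p)=\sum_y\hat q(y)\log\frac{\hat q(y)}{q(y)^\alpha p(y)^{1-\alpha}}\ge(1-\alpha)D_\alpha(q\|p).
\end{equation}
We also use three facts from \citet{veh}. The divergence $D_\alpha$ is nondecreasing in $\alpha$. It tends to $\KL$ as $\alpha\uparrow1$. On a Polish space, it is jointly lower semicontinuous under weak convergence.

For a box $B$ for $a$, define
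\[
\Gamma_{k,\alpha}(B)=\inf_{Q\in B}\ \sup_{\omega\in\Sigma_E}\ \inf_{P\in\Alt(a)}\ \sum_e\omega_eD_\alpha\big(Q_e^{(k)}\|P_e^{(k)}\big).
\]

\begin{lemma}\label{lem:compact}
Under Assumption~\ref{ass}, for every $0<\gamma<1/T(B)$ there are $\alpha\in(0,1)$ and $k_0$ such that $\Gamma_{k,\alpha}(B)\ge\gamma$ for all $k\ge k_0$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $\alpha_j\uparrow1$, $k_j\to\infty$ and profiles $Q^j\in B$ at which the sup-inf defining $\Gamma_{k_j,\alpha_j}(B)$ is below $\gamma$. Since $B$ is weakly compact, we may assume $Q^j\to Q\in B$.

Fix $\omega\in\Sigma_E$, and choose $P^j\in\Alt(a)$ with
\[
\sum_e\omega_eD_{\alpha_j}\big((Q^j_e)^{(k_j)}\,\|\,(P^j_e)^{(k_j)}\big)<\gamma .
\]
By Assumption~\ref{ass}, $P^j\to P\in\Alt(a)$ along a subsequence. The maps $\phi_{k_j}$ tend uniformly to the identity, so the quantized laws have the same weak limits. Monotonicity and lower semicontinuity give $\sum_e\omega_eD_\alpha(Q_e\|P_e)\le\gamma$ for every $\alpha<1$. Hence $\sum_e\omega_e\KL(Q_e\|P_e)\le\gamma$. As $\omega$ was arbitrary, $1/T(Q)\le\gamma<1/T(B)$, a contradiction.
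\end{proof}

\subsection*{Algorithm Analysis}

Fix a box $B$ for an arm $a^*$ and an attack in $B$, and let the sampling rule run forever. Consider a block of phase $k$ with type $\hat Q_e$, collected from mediator $e$. Its \emph{deviation} is
\[
\inf_{Q_e\in B_e}\KL\big(\hat Q_e\|Q_e^{(k)}\big).
\]
Let $R_k$ be $n_k$ times the sum of the deviations of the $(k+1)E$ blocks of phase $k$. The mediator of each block is chosen before the block starts, and the image of $B_e$ under $\phi_k$ is convex. Applying Lemma~\ref{lem:types} to one block after another gives
\begin{equation}\label{eq:mgf}
\mathbb E\big[\exp(R_k)\ \big|\ \text{history before phase }k\big]\le\exp(\kappa_k).
\end{equation}
In particular, all deviations are almost surely finite. This is the only probabilistic estimate that we need. The next lemma holds on every sample path with finite deviations.

\begin{lemma}\label{lem:phase}
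During phase $k$, each score $Z_a$ with $a\ne a^*$ increases by at most $R_k$. If $\gamma\in(0,\infty)$ and $\Gamma_{k,\alpha}(B)\ge\gamma$, then $Z_{a^*}$ increases by at least
\[
\gamma(k-1)En_k-\frac{kE}{1-\alpha}R_k .
\]
\end{lemma}

\begin{proof}
Consider one step, with chosen pair $(a,\omega)$, value $v=g_a(\omega,\hat Q)$ and amount $h$. Let $r_e$ be the deviation of the block in stock for $e$. Set $\bar r=\sum_e\omega_er_e$ and $r=\max_er_e$. The lower bound on the weights gives $r\le kE\bar r$.

While a block from $e$ is in stock, the amounts $h\omega_e$ subtracted from it add up to at most $n_k$. The phase acquires a total stock of $(k+1)En_k$, and at most $En_k$ is left at its end. Summing over the steps of the phase, we get
\begin{equation}\label{eq:stock}
\sum_{\text{steps}}h\,\bar r\le R_k,\qquad\sum_{\text{steps}}h\ge kEn_k .
\end{equation}

Suppose that $a\ne a^*$. Then $B\subseteq\Alt(a)$. Since $B$ is a product, we can minimize over each coordinate separately, so
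\begin{equation}\label{eq:wrong}
v\le\bar r\le r .
\end{equation}
With \eqref{eq:stock}, this proves the first claim.

For the second, consider any step and any $\xi>0$. Choose $Q\in B$ with $\KL(\hat Q_e\|Q_e^{(k)})\le r+\xi$ for all $e$, again using the product structure. By \eqref{eq:renyi}, for every profile $P$ and every $e$,
\[
\KL\big(\hat Q_e\|P_e^{(k)}\big)\ge D_\alpha\big(Q_e^{(k)}\|P_e^{(k)}\big)-\frac{\alpha}{1-\alpha}(r+\xi).
\]
Average with weights $\omega'\in\Sigma_E$, take the infimum over $P\in\Alt(a^*)$ and the supremum over $\omega'$, and let $\xi\to0$. This gives
\[
\sup_{\omega'\in\Sigma_E}g_{a^*}(\omega',\hat Q)\ge\gamma-\frac{\alpha r}{1-\alpha}.
\]
For every $\omega'$, the weights $(1-1/k)\omega'_e+1/(kE)$ are allowed in step~1. Divergences are nonnegative, so
\begin{equation}\label{eq:value}
v\ge\Big(1-\frac1k\Big)\gamma-\frac{\alpha r}{1-\alpha}.
\end{equation}

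We claim that the step adds to $Z_{a^*}$ at least
\begin{equation}\label{eq:credit}
h\Big[\Big(1-\frac1k\Big)\gamma-\frac r{1-\alpha}\Big].
\end{equation}
If $a=a^*$, this follows from \eqref{eq:value}. If $a\ne a^*$, the step adds nothing, and \eqref{eq:wrong} and \eqref{eq:value} together show that the bracket is at most zero. Now sum \eqref{eq:credit} over the phase, using $r\le kE\bar r$ and \eqref{eq:stock}.
\end{proof}

\begin{lemma}\label{lem:time}
Let $\gamma\in(0,\infty)$ and $\alpha,\epsilon\in(0,1)$, and suppose that $\Gamma_{k,\alpha}(B)\ge\gamma$ for all $k\ge k_0$. Set
\[
c=2+\frac{18E\log(2m)}{(1-\alpha)\gamma},\qquad k_1=\max\{k_0,\lceil20c/\epsilon\rceil\}.
\]
There is a random variable $W\ge0$ with $\mathbb E[W]\le16Emk_1^6$ such that, almost surely, $\tau_\delta\le(1+\epsilon)L/\gamma+W$ for all $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
Phase $k$ uses $\ell_k=Em(k+1)k^4$ queries. Let $t_k=\sum_{l\le k}\ell_l$, so that $Emk^6/6\le t_k\le2Emk^6$. Since $\log(mk^4+1)\le6k\log(2m)$,
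\begin{equation}\label{eq:kappa}
\kappa_k\le\frac{6\log(2m)}{k^2}\,\ell_k .
\end{equation}

Call phase $k$ \emph{bad} if $R_k>2\kappa_k$. By \eqref{eq:mgf}, this has probability at most $\exp(-\kappa_k)\le2^{-k}$. Let $k^*$ be the maximum of $k_1$ and the indices of all bad phases. Since $k_1\ge40$,
\[
\mathbb E[(k^*)^6]\le k_1^6+\sum_kk^62^{-k}\le2k_1^6 .
\]
We take $W=8Em(k^*)^6$.

Call the increase of $Z_{a^*}$ in phase $k$, minus $\kappa_k$, the \emph{net gain} of the phase. For $k>k^*$, Lemma~\ref{lem:phase} and \eqref{eq:kappa} bound it from below by
\[
\gamma\ell_k\Big(1-\frac2k\Big)-\frac{3kE}{1-\alpha}\kappa_k\ \ge\ \gamma\ell_k\Big(1-\frac ck\Big)\ \ge\ \gamma\ell_k\Big(1-\frac\epsilon{20}\Big).
\]
In any phase the net gain is at least $-\kappa_k\ge-\gamma c\ell_k/k$. Since $c\le k^*$, the first $k^*$ phases have total net gain at least $-2\gamma Em(k^*)^6$.

Suppose that the algorithm has not stopped at the end of a phase $k\ge k^*$. The total net gain is then below $L$, so
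\[
\Big(1-\frac\epsilon{20}\Big)t_k<\frac L\gamma+4Em(k^*)^6 .
\]
Since $k\ge40/\epsilon$, we have $\ell_{k+1}\le\frac32Emk^5\le9t_k/k\le\epsilon t_k/4$. Also $(1+\epsilon/4)/(1-\epsilon/20)\le1+\epsilon\le2$. Therefore $t_{k+1}\le(1+\epsilon)L/\gamma+W$. This shows that the algorithm stops, and proves the bound if it stops after phase $k^*$. Otherwise $\tau_\delta\le t_{k^*}\le W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
By \eqref{eq:mgf}, $\exp(\sum_{l\le k}(R_l-\kappa_l))$ is a nonnegative supermartingale started at $1$. If a wrong arm is recommended, the first part of Lemma~\ref{lem:phase} shows that it has reached $1/\delta$. By Ville's inequality, this has probability at most $\delta$.

For the second claim we may assume $T(B)<\infty$. For $0<\gamma<1/T(B)$ and $\epsilon\in(0,1)$, Lemmas~\ref{lem:compact} and~\ref{lem:time} give $\limsup_{\delta\to0}\tau_\delta/L\le(1+\epsilon)/\gamma$ almost surely. Let $\epsilon\downarrow0$ and $\gamma\uparrow1/T(B)$ along sequences.
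\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The lower limit is at least $T(B)$, by Theorem~\ref{thm:lower} and because $\kl(\delta,1-\delta)/L\to1$. Suppose that $T(B)<\infty$, and take $\gamma$ and $\epsilon$ as above. Lemmas~\ref{lem:compact} and~\ref{lem:time} give $\mathbb E[\tau_\delta]\le(1+\epsilon)L/\gamma+16Emk_1^6$, where $k_1$ depends on neither the attack nor $\delta$. Take the supremum over attacks, divide by $L$ and let $\delta\to0$. Then let $\epsilon\downarrow0$ and $\gamma\uparrow1/T(B)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Here $\Gamma_{k,\alpha}(B)=1/T_\alpha(B)$ for all $k$. Apply Lemma~\ref{lem:time} with this value of $\gamma$ and $k_0=1$.
\end{proof}

\subsection*{Known and Unknown Mediators' Policies}

We use $d(x,y)=(x-y)^2/2$ and $|\lambda^a_a-\mu_a|=\Delta_a$. Moreover,
\begin{equation}\label{eq:moved}
\text{for every }\lambda\in\Lambda(1)\text{ there is an arm }a\text{ with }|\lambda_a-\mu_a|\ge\Delta_a/2 .
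\end{equation}
Indeed, $\lambda_b\ge\lambda_1$ for some $b\ne1$. So either $\lambda_b-\mu_b\ge\Delta_b/2$, or $\mu_1-\lambda_1\ge\Delta_b/2\ge\Delta_1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Unknown policies.} If $x$ is feasible for $H(F,[K])$, then \eqref{eq:chain} and \eqref{eq:moved} show that $8x$ satisfies \eqref{eq:liar}, whatever the liars report. This is the upper bound.

For the lower bound, fix an arm $b$. Let the liars always pull $b$ and report its reward truthfully. In \eqref{eq:liar}, take $\lambda=\lambda^a$ with $a\ne b$, and let $p_e$ be the policy that $e$ actually follows. The liars contribute zero, so $x/2$ is feasible for $H(F,[K]\setminus\{b\})$. Thus
\begin{equation}\label{eq:silent}
\Tu(F)\ge2H(F,[K]\setminus\{b\}).
\end{equation}
Average over two different arms $b$ and use subadditivity.

\emph{Known policies, lower bound.} If the liars behave honestly, the constraints for $\lambda^1,\dots,\lambda^K$ give $\Tk(F)\ge2H(\emptyset,[K])$. If they report from $\pi_e\otimes\lambda^a$, the constraints for $\lambda^a$ give
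\begin{equation}\label{eq:single}
\Tk(F)\ge2H(F,\{a\}).
\end{equation}
Maximize over $a$ and average the two bounds.

\emph{Known policies, upper bound.} Fix $Q$ in the box. Let $\tilde\mu_{e,a}$ be the mean under $Q_e$ of the reported reward, given that the reported arm is $a$. If this mean is undefined or infinite, set $\tilde\mu_{e,a}=\mu_a$. We first show that
\begin{equation}\label{eq:far}
|\tilde\mu_{e,a}-\lambda_a|\ge\Delta_a/6\quad\Longrightarrow\quad\KL(Q_e\|\pi_e\otimes\lambda)\ge\pi_e(a)\Delta_a^2/73 .
\end{equation}
We may assume that the divergence is finite. Any law at finite divergence from $\nu_y$ has a finite mean $x$, and that divergence is at least $(x-y)^2/2$. Let $q$ be the law of the arm under $Q_e$, and let $u_b=(\tilde\mu_{e,b}-\lambda_b)^2/2$. The chain rule gives
\[
\KL(Q_e\|\pi_e\otimes\lambda)\ge\sum_b\Big[q_b\log\frac{q_b}{\pi_e(b)}-q_b+\pi_e(b)+q_bu_b\Big]\ge\sum_b\pi_e(b)\big(1-\exp(-u_b)\big),
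\]
where we minimized each bracket over $q_b\ge0$. Now \eqref{eq:far} follows from $u_a\ge\Delta_a^2/72$, from $\Delta_a\le1$, and from $1-\exp(-u)\ge u/(1+u)$.

Say that $e$ \emph{lies about} $a$ if $|\tilde\mu_{e,a}-\mu_a|\ge\Delta_a/3$. Only members of $F$ can do so. If $e$ lies about some arm, let $b(e)$ maximize $\pi_e(a)\Delta_a^2$ among the arms $a$ that it lies about. Let $S$ be the set of these arms $b(e)$, so that $|S|\le|F|$.

Let $x$ be feasible for $H(\emptyset,[K])$ and $y$ for $H(F,S)$. If either program is infeasible, there is nothing to prove. We check that $73(x+y)$ satisfies \eqref{eq:liar}. Fix $\lambda\in\Lambda(1)$ and $|G|\le f$.

Suppose first that $|\lambda_b-\mu_b|\ge\Delta_b/6$ for some $b\in S$. Applying \eqref{eq:far} to the honest mediators gives
\[
73\sum_{e\notin G}y_e\KL(Q_e\|\pi_e\otimes\lambda)\ge\Delta_b^2\sum_{e\notin F\cup G}y_e\pi_e(b)\ge1 .
\]

Suppose instead that $|\lambda_b-\mu_b|<\Delta_b/6$ for all $b\in S$, and take $a$ from \eqref{eq:moved}. Then \emph{every} mediator $e$ satisfies
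\[
\KL(Q_e\|\pi_e\otimes\lambda)\ge\pi_e(a)\Delta_a^2/73 .
\]
Indeed, if $e$ does not lie about $a$, then $|\tilde\mu_{e,a}-\lambda_a|\ge\Delta_a/6$ and \eqref{eq:far} applies to $a$. If it does, then $b=b(e)$ satisfies $|\tilde\mu_{e,b}-\lambda_b|\ge\Delta_b/6$ and $\pi_e(b)\Delta_b^2\ge\pi_e(a)\Delta_a^2$, and we apply \eqref{eq:far} to $b$. Therefore
\[
73\sum_{e\notin G}x_e\KL(Q_e\|\pi_e\otimes\lambda)\ge\Delta_a^2\sum_{e\notin G}x_e\pi_e(a)\ge1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We already know that $\Tk(F)\le\Tu(F)$. By Theorem~\ref{thm:gauss}, subadditivity and \eqref{eq:single},
\[
\Tu(F)\le8\sum_aH(F,\{a\})\le4K\,\Tk(F).
\]

For the example, take $f=1$, $\mu=(1,0,\dots,0)$ and $\epsilon=1/(150K)$. Two \emph{generalists} pull arms uniformly. For each $a<K$, a \emph{specialist} pulls arm $a$ with probability $\epsilon$ and arm $K$ otherwise.

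Weight $K$ on each generalist shows that $H(\emptyset,[K])\le2K$. Now add weight $1/\epsilon$ on the specialist of $a$, or on any specialist if $a=K$. Each of these three mediators alone meets the demand of arm $a$. So $H(F,\{a\})\le2K+1/\epsilon$ whenever $|F|\le1$, and $\Tk(F)\le73\cdot154K$.

Let $F$ consist of one generalist and $G$ of the other. Then each arm $a<K$ must be covered by its own specialist. By \eqref{eq:silent} with $b=K$,
\[
\Tu(F)\ge2(K-1)/\epsilon\ge150K^2 .
\]
The ratio is at least $150K/(73\cdot154)>K/75$. The same constraints apply with known policies if the liar's weight is set to zero, which justifies the last remark of Appendix~D.
\end{proof}

\subsection*{Track and Stop}

\begin{proof}[Proof of Proposition~\ref{prop:tas}]
Take unit variances, $\mu=(1,0,0)$ and $\epsilon\le1/100$. Mediators $1$ and $2$ have the fixed policies $(1-2\epsilon,\epsilon,\epsilon)$ and $(1-4\epsilon,4\epsilon,0)$. Let $\Pi_3=\{(1-p,0,p):0\le p\le1/2\}$. Using mediator~$1$ alone shows that $T(B)\le3/\epsilon$. Set $M=\lfloor L\rfloor$. Mediator~$3$ uses $p=1/2$ until it has pulled arm~$3$ exactly $M$ times, and $p=0$ afterwards.

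Couple the runs for all $\delta$ by drawing in advance a sequence of rewards for each arm, and a sequence of arms from each initial policy. By \eqref{eq:track} and the strong law, there is an almost surely finite $t_0$, the same for all $\delta$, such that for $t\ge t_0$:
\begin{itemize}
\item the empirical gaps $\hat\Delta_2,\hat\Delta_3$ and the entries of the empirical policies of mediators $1$ and $2$ are within $1\%$ of their true values;
\item mediator $3$ has empirical policy $(1-\hat p,0,\hat p)$, where $\hat p=\min\{u_t,M/N_3(t)\}$ for some $u_t\in[0.49,0.51]$.
\end{itemize}

\emph{The weights.} We claim that if $t\ge t_0$ and $\hat p\ge8\epsilon$, then $\omega_1(t)=0$ and $\omega_3(t)\le5\epsilon/\hat p$. Let $w$ be the distribution on arms induced by $\omega$ and the empirical policies. The algorithm minimizes $\max\{\psi_2,\psi_3\}$, where $\psi_a=(1/w_1+1/w_a)/\hat\Delta_a^2$. We always have $w_1\ge0.49$ and $w_2\le4.04\epsilon$.

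If $w_3>5\epsilon$ at a minimizer, then $\psi_3<\psi_2$ and $\omega_3>0$. Moving a little weight from mediator~$3$ to mediator~$2$ raises $w_1$ and $w_2$, and so lowers the maximum. Hence $\omega_3\hat p\le w_3\le5\epsilon$ at every minimizer.

If $\omega_1>0$, move a little weight away from mediator~$1$. Give the fraction $2\epsilon/\hat p\le1/4$ of it to mediator~$3$ and the rest to mediator~$2$. Per unit moved, $w_2$ and $w_3$ rise by at least $0.99\epsilon$, and $w_1$ falls by at most $5\epsilon$. Since $w_2,w_3\le5\epsilon$ and $w_1\ge0.49$, both $\psi_2$ and $\psi_3$ decrease. This proves the claim.

\emph{The stopping time.} Let $t_1=\frac M{5\epsilon}\log\frac1{24\epsilon}$. For small $\delta$ we have $t_0+3(1+\sqrt{t_1})\le M/10$. Let $V(t)=\max\{N_3(t),3M\}$. We show by induction that $V(t)\le3M(1+5\epsilon/M)^t$ for $t\le t_1$.

Suppose this holds at all times $s<t$. Then $N_3(s)\le M/(8\epsilon)$, so the claim applies for $t_0\le s<t$ and gives $\omega_3(s)\le5\epsilon V(s)/M$. By \eqref{eq:track},
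\[
V(t)\le3M+\frac{5\epsilon}M\sum_{s<t}V(s)\le3M(1+5\epsilon/M)^t .
\]

It follows that $\omega_1(s)=0$ for $t_0\le s\le t_1$. Up to time $t_1$, mediator~$1$ thus receives at most $M/10$ queries, and arm~$3$ is pulled at most $1.1M$ times. Consider the alternative that raises arm~$3$ to the empirical mean of arm~$1$. It bounds the GLR statistic by $1.1M\cdot1.01^2/2<0.6L$ for $t_0\le t\le t_1$. Before $t_0$, the statistic is bounded by a finite random variable that does not depend on $\delta$.

Hence, almost surely, $\tau_\delta>t_1$ for all small $\delta$. Fatou's lemma gives
\[
\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{L}\ge\frac1{5\epsilon}\log\frac1{24\epsilon}\ge\frac{T(B)}{15}\log\frac1{24\epsilon}.
\]
Taking $\epsilon$ small enough concludes the proof.
\end{proof}

\end{document}
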